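# Projected Gradient Descent with GAN Priors: A Sharp Threshold Under the S-REC Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shah and Hegde analyzed projected gradient descent (PGD) for recovering signals in the range of a generator from Gaussian measurements. They assumed a set-restricted eigenvalue condition (S-REC) with constant $\gamma$, together with a bound on the operator norm that compressive Gaussian matrices do not satisfy. We determine what follows from the S-REC alone. For each step size $1/2<\eta\le 1/(2\ln 2)$, PGD converges linearly for every continuous generator if $\gamma>1/(2\eta)$, and we construct a smooth generator on which it fails if $\gamma<1/(2\eta)$. In the latter case, the number of measurements must grow by the sharp factor $h(\gamma)/h(1/(2\eta))$, where $h(\lambda)=\lambda-1-\ln\lambda$. The main tool is a comparison theorem for arbitrary subsets of the sphere, which turns a lower isometry bound for a Gaussian matrix into the best possible two-sided bound. In particular, a lower isometry constant $\gamma$ forces a restricted condition number below 2 when $\gamma>\ln 2$, and does not when $\gamma<\ln 2$.

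## 1. Introduction

### 1.1 Motivation

Suppose that we observe
$$y=Ax^*+e, \tag{1.1}$$
where $A\in\mathbb R^{m\times n}$ has independent $N(0,1/m)$ entries, $e$ is noise, and $x^*$ lies in the range $\mathcal S$ of a generator $G:\mathbb R^k\to\mathbb R^n$. Stable recovery requires distant signals to have distant measurements. The S-REC of Bora et al. [2] expresses this requirement: $\|Ad\|^2\ge\gamma\|d\|^2-\delta$ for all $d\in\mathcal S-\mathcal S$. It is all that the least squares estimator needs.

Guarantees for algorithms have needed more. Shah and Hegde [1] show that PGD with step size $\eta\in(1/(2\gamma),1/\gamma)$ contracts the loss if, in addition, $\|A\|^2\le\gamma$. However, $\|A\|^2$ is at least about $n/m$, whereas an S-REC that holds with probability $1/2$ has $\gamma\le1+\delta/\operatorname{diam}(\mathcal S)^2$. For $m\ll n$ and any useful $\delta$, the two hypotheses are incompatible.

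Later analyses impose an upper bound on $A$ only along $\mathcal S-\mathcal S$, or bound the complexity of $G$. The theorem in [1] suggests another possibility. It allows any differentiable generator, but it asks that a *Gaussian* matrix be likely to satisfy the S-REC, and this already restricts the geometry of $\mathcal S$. Can the second hypothesis simply be deleted?

### 1.2 Our Contributions

We show that it can, and we find the threshold. Let
$$h(\lambda)=\lambda-1-\ln\lambda .$$
Suppose that $m$ Gaussian measurements satisfy the S-REC with constant $\gamma\in(0,1)$ with probability at least $1/2$. Run PGD with $\lceil\alpha m\rceil$ Gaussian measurements, where $\alpha\ge1$ and $m$ is large. For $1/2<\eta\le1/(2\ln2)\approx0.721$, the critical value of $\alpha$ is
$$\alpha^*(\gamma,\eta)=\frac{h(\gamma)}{h(1/(2\eta))}. \tag{1.2}$$

* **Above the threshold**, PGD converges linearly to within $O(\sqrt\delta+\|e\|)$ of every signal in $\mathcal S$, for every continuous generator (Theorem 2.3). No constant depends on $n$, $k$ or $G$.
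* **Below the threshold**, there is a smooth generator with $\delta=0$ for which PGD has relative error at least $1/2$ on some signal at every iteration (Theorem 3.1).

For $\alpha=1$, the condition $\alpha>\alpha^*$ reads $\eta>1/(2\gamma)$. Thus, when $\gamma>\ln2$ and $1/(2\gamma)<\eta\le1/(2\ln 2)$, the norm hypothesis of [1] can be dropped with no extra measurements. The lower limit on the step size in [1] cannot be improved.

The main work is Theorem 2.2. If $m$ Gaussian measurements have lower isometry constant $\gamma$ on an arbitrary set $T$ of unit vectors, then with $\lceil\alpha m\rceil$ measurements
$$\sup_{v\in T}h(\|Av\|^2)\le h(\gamma)/\alpha+o(1).$$
This is exactly what a union bound would give for $e^{mh(\gamma)/2}$ points, although $T$ may be infinite and of any dimension.

As in the analysis of [1], projections are exact, and our guarantees are uniform over $x^*$. The results are asymptotic in $m$, with no explicit rate. For step sizes above $1/(2\ln2)$ we do not determine the exact threshold. With the best step size, it lies between $6.73\,h(\gamma)$ and $16.77\,h(\gamma)$ whenever these numbers exceed 1, and is therefore $\Theta(\log(1/\gamma))$ as $\gamma\to0$.

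### 1.3 Related Work

One line of work analyzes PGD under two-sided bounds $a\|d\|^2\le\|Ad\|^2\le b\|d\|^2$ on $\mathcal S-\mathcal S$. Blumensath [3] does so for general unions of subspaces. For generative priors, the standard assumption is $b/a<2$ [4, 5, 6]. We show that, for Gaussian matrices, this assumption follows from the lower bound alone, with threshold $a=\ln2$.

A second line starts from a complexity bound. Examples are the Gaussian width of a descent cone [7], a Lipschitz constant [2, 8], and a count of linear pieces, recently extended to sigmoid outputs [9]. The lower bounds of [10, 11] show that such sample sizes are needed for the worst generator in a class. Our result instead compares PGD with the S-REC separately for each generator.

Gordon's theorem [12] bounds both isometry constants of a set by its Gaussian width. For spherically convex sets, its lower bound is tight; see [13]. For those sets, a lower constant $\gamma$ therefore gives the upper constant $(2-\sqrt\gamma)^2+o(1)$. That argument uses convex duality, and our example shows that its conclusion is false for general sets. We are not aware of a published sharp relation between the two constants without convexity.

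Our proof borrows several ideas. The descent calculation is that of [1]. Gaussian integration by parts followed by completing a square comes from spin glass theory [14], as does the use of a differential inequality for a limiting free energy [15]. Sign conditions on matrices of divided differences are known to be related to convexity [16]. We exploit such a condition using equilibrium charges on a condenser, a construction from potential theory [17].

## 2. Algorithm and Main Results

### 2.1 Setup

Let $G$ be continuous, so that its range $\mathcal S$ is connected. We assume that $\mathcal S$ is closed; otherwise, replace it by its closure. We write $A_m$ for an $m\times n$ matrix with independent $N(0,1/m)$ entries. Vector norms are Euclidean.

The function $h$ is convex, with minimum $h(1)=0$. For $c\ge0$, let $\lambda_-(c)\le1\le\lambda_+(c)$ be the solutions of $h(\lambda)=c$. The constants $\ln2$ and $\ln3$ enter through
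$$h(2\lambda)-h(\lambda)=\lambda-\ln2,\qquad h(3\lambda)-h(\lambda)=2\lambda-\ln3. \tag{2.1}$$

We use two standard facts about a function $F$ of a standard Gaussian vector [18]. The Poincaré inequality states that $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$. Gaussian concentration states that $\mathbb P(F-\mathbb EF\ge u)\le e^{-u^2/2}$ if $F$ is 1-Lipschitz.

### 2.2 Algorithm

We study the algorithm of [1] without modification. Ties in the projection may be broken arbitrarily.

> **Algorithm 1 (PGD-GAN [1]).** Set $x_0=0$. For $t=0,1,2,\dots$:
>
> 1. $w_t=x_t+\eta A^T(y-Ax_t)$;
> 2. $x_{t+1}\in\arg\min_{x\in\mathcal S}\|x-w_t\|$.

### 2.3 Analysis

**Definition 2.1** ([1, 2]). A matrix $A$ satisfies the S-REC$(\mathcal S,\gamma,\delta)$ if $\|A(x-x')\|^2\ge\gamma\|x-x'\|^2-\delta$ for all $x,x'\in\mathcal S$.

**Theorem 2.2 (comparison).** *Fix $\gamma\in(0,1)$, $\alpha\ge1$ and $\varepsilon>0$. There are $m_0,c>0$, depending only on these parameters, with the following property. Let $m\ge m_0$, and let $T$ be any nonempty set of unit vectors, in any dimension, such that*
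$$\mathbb P\Big(\inf_{v\in T}\|A_mv\|^2\ge\gamma\Big)\ge\tfrac12 .$$
*Then, with probability at least $1-2e^{-cm}$, every $v\in T$ satisfies*
$$\lambda_-\big(h(\gamma)/\alpha\big)-\varepsilon\ \le\ \|A_{\lceil\alpha m\rceil}v\|^2\ \le\ \lambda_+\big(h(\gamma)/\alpha\big)+\varepsilon .$$

We prove this in Sections 2.4–2.6, and show in Section 3 that neither endpoint can be improved. First we apply it to PGD.

**Theorem 2.3 (convergence).** *Fix $\gamma\in(0,1)$, $\alpha\ge1$ and $\eta\in(1/2,1)$ such that*
$$\alpha\min\{h(1/(2\eta)),\,h(1/\eta)\}>h(\gamma). \tag{2.2}$$
*There are $m_0,c,C>0$ and $\varrho\in(0,1)$, depending only on these parameters, with the following property. Let $m\ge m_0$, and suppose that $A_m$ satisfies the S-REC$(\mathcal S,\gamma,\delta)$ with probability at least $1/2$. Then, with probability at least $1-2e^{-cm}$ over $A=A_{\lceil\alpha m\rceil}$, Algorithm 1 satisfies*
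$$\|x_t-x^*\|\le C\varrho^{\,t-1}\|x_1-x^*\|+C\big(\sqrt\delta+\|e\|\big)$$
*for all $x^*\in\mathcal S$, all $e$, and all $t\ge1$.*

By (2.1), the minimum in (2.2) equals $h(1/(2\eta))$ when $\eta\le1/(2\ln2)$. This gives (1.2).

*Proof.* Choose $\gamma'\in(0,\gamma)$ for which (2.2) still holds. For a small $\varepsilon>0$, the numbers $a=\lambda_-(h(\gamma')/\alpha)-\varepsilon$ and $b=\lambda_+(h(\gamma')/\alpha)+\varepsilon$ satisfy
$$1/(2\eta)<a<1<b<1/\eta.$$
Put $\Delta^2=\delta/(\gamma-\gamma')$. We may assume $\operatorname{diam}\mathcal S>4\Delta$, since otherwise the conclusion is immediate.

Let $T$ consist of the vectors $d/\|d\|$ with $0\ne d\in\mathcal S-\mathcal S$ and $\|d\|\ge\Delta$. The S-REC implies $\inf_T\|A_mv\|^2\ge\gamma'$. By Theorem 2.2, with the stated probability, $a\le\|Av\|^2\le b$ on $T$. We work on this event.

Suppose that $x,x'\in\mathcal S$ and $\|x-x'\|<\Delta$. By connectedness, some $x''\in\mathcal S$ has $\|x-x''\|=2\Delta$. Then $\Delta\le\|x'-x''\|\le3\Delta$, so $\|A(x-x')\|\le5\sqrt b\,\Delta$. Hence every $d\in\mathcal S-\mathcal S$ satisfies
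$$a(\|d\|^2-\Delta^2)\le\|Ad\|^2\le b(\|d\|^2+25\Delta^2). \tag{2.3}$$

We now follow [1]. Fix $t\ge1$ and write $\psi(x)=\|y-Ax\|^2$, $u=x_t-x^*$, $d=x_{t+1}-x_t$ and $g=A^T(y-Ax_t)$. The inequality $\|x_{t+1}-w_t\|\le\|x^*-w_t\|$ gives
$$\|d\|^2/\eta-2g^Td\le\|u\|^2/\eta+2g^Tu .$$
Also, $\psi(x_{t+1})=\psi(x_t)-2g^Td+\|Ad\|^2$ and $\|e\|^2=\psi(x_t)+2g^Tu+\|Au\|^2$. Therefore
$$\begin{aligned}\psi(x_{t+1})&\le\|e\|^2+\big(\|u\|^2/\eta-\|Au\|^2\big)+\big(\|Ad\|^2-\|d\|^2/\eta\big)\\&\le\|e\|^2+\varrho^2\|Au\|^2+52\Delta^2,\end{aligned}$$
where $\varrho^2=1/(\eta a)-1\in(0,1)$. It follows that
$$\|A(x_{t+1}-x^*)\|\le\varrho\|A(x_t-x^*)\|+2\|e\|+8\Delta .$$
Iterating, and applying (2.3) to the first and last errors, proves the theorem. ∎

### 2.4 Integration by Parts Step

To prove Theorem 2.2, we maximize a weighted sum of squared measurements over $T$. Negative weights probe the lower isometry constant, and positive weights probe the upper one. We will show that the reciprocal of the energy per row at the maximizer satisfies a convexity inequality in the weight of the row. The first step is an inequality for finitely many blocks of rows.

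Given distinct reals $\mu_0,\dots,\mu_J$ and signs $c_0,\dots,c_J\in\{\pm1\}$ with sum zero, define the *forces*
$$F_i=\sum_{j\ne i}\frac{c_ic_j}{\mu_i-\mu_j}.$$

Let $T$ be a finite set of unit vectors. Let $\Gamma_1,\dots,\Gamma_J$ be independent standard Gaussian matrices, where $\Gamma_j$ has $m_j\ge\ell\ge4$ rows. Set $\mu_0=0$ and
$$X_j(v)=\|\Gamma_jv\|^2,\qquad H(v)=\sum_{j\ge1}\mu_jX_j(v).$$
For $\beta>0$, let $\langle\cdot\rangle$ denote the average over independent $v,v'\in T$, each drawn from the Gibbs distribution proportional to $e^{\beta H/2}$. Functions written without an argument are evaluated at $v$. Define
$$\theta=\Big(1+\sum_{j\ge1}\frac{m_j}{X_j}\Big)^{-1},\qquad \pi_0=\theta,\qquad\pi_j=\frac{m_j\theta}{X_j}\ \ (j\ge1),\qquad U_j=\mathbb E\langle\pi_j\rangle .$$
Both $(\pi_0,\dots,\pi_J)$ and $(U_0,\dots,U_J)$ are probability vectors.

**Lemma 2.4.** *For every $\beta>0$,*
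$$\sum_{i=0}^JF_iU_i\ \ge\ \sum_{j=1}^J\frac1{m_j}\frac{\partial U_j}{\partial\mu_j}-\frac1{2\ell}\sum_{i=0}^J|F_i| .$$

*Proof.* Let $q_0=v^Tv'$ and $q_j=(\Gamma_jv)^T(\Gamma_jv')/X_j(v)$, and put
$$D_{ij}=\beta\,\mathbb E\langle\theta\,(1-q_iq_j)\rangle .$$
Let $u_0=U_0$. For $j\ge1$, let $u_j=\mathbb E\langle\phi_j\rangle$, where
$$\phi_j=\frac{(m_j-2)\theta}{X_j}+2\frac{\partial\theta}{\partial X_j}=\pi_j-\frac2{m_j}\pi_j(1-\pi_j).$$
Thus $|u_j-U_j|\le1/(2\ell)$. We claim that
$$u_i-u_j+(\mu_i-\mu_j)D_{ij}=0\qquad(i\ne j). \tag{2.4}$$

First let $i,j\ge1$. Take a row $a$ of $\Gamma_i$ and a row $b$ of $\Gamma_j$, and write $x=a^Tv$ and $z=b^Tv$. The rotation with velocity $(\dot a,\dot b)=(b,-a)$ preserves the joint law of the rows. Under it,
$$\dot x=z,\quad\dot z=-x,\quad\dot X_i=-\dot X_j=2xz,\quad\dot H=2(\mu_i-\mu_j)xz .$$
Differentiate the constant quantity $\mathbb E\langle\theta xz/(X_iX_j)\rangle$, and sum over all $m_im_j$ pairs of rows. The derivatives of the function inside the bracket sum to
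$$\theta\Big(\frac{m_i}{X_i}-\frac{m_j}{X_j}\Big)+2X_iX_j\Big(\frac\partial{\partial X_i}-\frac\partial{\partial X_j}\Big)\frac\theta{X_iX_j}=\phi_i-\phi_j .$$
The derivatives of the Gibbs weights contribute $\beta(\mu_i-\mu_j)\langle\theta(1-q_iq_j)\rangle$. This proves (2.4) for $i,j\ge1$.

For $i=0$, fix $v$ and a row $a$ of $\Gamma_j$, and put $x=a^Tv$. Apply the Gaussian identity $\mathbb E[xg]=\mathbb E[v^T\nabla_ag]$, where $g$ is the Gibbs weight of $v$ multiplied by $\theta x/X_j$. Sum over $v$ and over the rows. The left side becomes $u_0$. On the right, differentiating $\theta x/X_j$ gives $u_j$. Since $v^T\nabla_aH(v')=2\mu_j(a^Tv')q_0$, differentiating the weight gives $\mu_jD_{0j}$. This proves (2.4).

All derivatives above are bounded by a polynomial in the matrix entries plus a constant times $\sum_j1/X_j$. Each $X_j$ is at least the contribution of its unchanged rows, whose reciprocal is integrable. The differentiations under the expectation are therefore valid.

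Since the signs sum to zero,
$$\sum_{i,j}c_ic_jD_{ij}=-\beta\,\mathbb E\Big\langle\theta\Big(\sum_ic_iq_i\Big)^2\Big\rangle\le0 .$$
By (2.4), the off-diagonal terms sum to $-2\sum_iF_iu_i$. Hence $2\sum_iF_iu_i\ge\sum_jD_{jj}$. We have $D_{00}\ge0$. For $j\ge1$, Cauchy–Schwarz gives $q_j^2\le X_j(v')/X_j(v)$, so
$$D_{jj}\ge\beta\,\mathbb E\big[\langle\theta\rangle-\langle\theta/X_j\rangle\langle X_j\rangle\big]=\frac2{m_j}\frac{\partial U_j}{\partial\mu_j}.$$
Replacing $u_i$ by $U_i$ finishes the proof. ∎

### 2.5 Equilibrium Step

Only three of the weights will be of interest. We place the others so that their forces are negative, which allows their terms in Lemma 2.4 to be discarded.

**Lemma 2.5.** *Fix $z_1<z_2<z_3<z_4$, and let $\omega_i=\prod_{j\ne i}(z_i-z_j)^{-1}$; these numbers have signs $-,+,-,+$. For every large $N$, one can place $N$ distinct points of sign $+1$ in $[z_1,z_2]$ and $N$ distinct points of sign $-1$ in $[z_3,z_4]$ so that:*

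1. *all four endpoints are occupied, and the force at every other point is $-1$;*
2. *for some $\kappa_N>0$, the force $\Phi_i$ at $z_i$ satisfies $\Phi_i/\kappa_N\to\omega_i$ as $N\to\infty$.*

*Proof.* Choose the points to maximize
$$\sum_{i<j}c_ic_j\ln|\mu_i-\mu_j|+\sum_i\mu_i .$$
The intervals are compact and disjoint, and the objective tends to $-\infty$ when two points in one interval collide. So a maximizer exists, and its points are distinct. The derivative in $\mu_i$ is $F_i+1$, so $F_i=-1$ at interior points. For now, set $\Phi_i=0$ if $z_i$ is unoccupied.

Pairing the terms $(i,j)$ and $(j,i)$, and using $\sum c_i=0$, gives
$$\sum_iF_i=0,\qquad\sum_iF_i\mu_i=-N,\qquad\sum_iF_i\mu_i^2=-\sum_i\mu_i .$$
Thus $\sum_{i=1}^4\Phi_iz_i^p=O(N)$ for $p=0,1,2$. The kernel of this $3\times4$ Vandermonde system is spanned by $\omega$. Hence $\Phi=\kappa_N\omega+O(N)$ for some real $\kappa_N$.

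In the total force on the points of $[z_3,z_4]$, the internal terms cancel. Each of the $N^2$ remaining terms is at most $-1/(z_4-z_1)$. Therefore
$$\Phi_3+\Phi_4\le N-N^2/(z_4-z_1).$$
Since $\omega_3+\omega_4<0$, the number $\kappa_N$ is at least a positive constant times $N^2$ for large $N$. This proves the second assertion. In particular, each $\Phi_i$ is nonzero, so each endpoint is occupied. ∎

### 2.6 Comparison Step

**Proposition 2.6.** *Let $m\to\infty$ along a sequence, with $m'/m\to\nu\in(0,\infty)$. Let $T_m$ be finite sets of unit vectors such that $\mathbb E\max_{T_m}\|A_mv\|^2\le K$ and $\mathbb E\min_{T_m}\|A_mv\|^2\to\gamma_0>0$. Then*
$$\limsup\,\mathbb E\max_{T_m}\|A_{m'}v\|^2\le\lambda_+\Big(\frac{h(\gamma_0)}\nu\Big),\qquad\liminf\,\mathbb E\min_{T_m}\|A_{m+m'}v\|^2\ge\lambda_-\Big(\frac{h(\gamma_0)}{1+\nu}\Big).$$

*Proof.* We may pass to subsequences freely. Let $X_1$ and $X_2$ come from independent blocks with $m_1=m$ and $m_2=m'$ rows. Define
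$$f_m(\tau)=\frac1m\,\mathbb E\max_{v\in T_m}\big[-X_1(v)+\tau X_2(v)\big].$$
These functions are convex and uniformly Lipschitz. We may therefore assume that they converge locally uniformly to a convex function $f$, with $f(0)=-\gamma_0$. Evaluating at the minimizer of $X_1$ gives $f(\tau)\ge f(0)+\nu\tau$, so $\nu\in\partial f(0)$.

At a point of differentiability $\tau$, put
$$s=s(\tau)=f'(\tau)/\nu,\qquad r=r(\tau)=\tau f'(\tau)-f(\tau).$$
Convexity gives $r\ge\gamma_0$ and $\tau(s-1)\ge0$. Steps 1–3 prove that, whenever $\tau>-1$ and $\tau\ne0$,
$$s>0\qquad\text{and}\qquad|1-1/s|\le|\tau|\,(1/r-1). \tag{2.5}$$

**Step 1: adding small blocks.** Let $z_2<z_3<z_4$ be the numbers $-1,0,\tau$ in increasing order, and take any $z_1<-1$. Fix a configuration from Lemma 2.5, with $N$ so large that all forces are negative except those at $z_2$ and $z_4$. Label its points $\bar\mu_0=0$, $\bar\mu_1=-1$, $\bar\mu_2=\tau$, and $\bar\mu_3,\dots,\bar\mu_J$. For each $j\ge3$, introduce a new block with $\ell=\lfloor\sqrt m\rfloor$ rows. Set $\beta=2\ln(m|T_m|)$.

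Consider the cube $|\mu_j-\bar\mu_j|\le m^{-1/4}$, $1\le j\le J$. Since $0\le U_j\le1$, the average of $\partial U_j/\partial\mu_j$ over the cube is at least $-m^{1/4}/2$. So the cube contains a point $\mu^{(m)}$ at which the right side of Lemma 2.4 is at least $-O(m^{-1/4})$. Along a subsequence, the corresponding vectors $U$ converge to a probability vector $\bar U$, and
$$\sum_jF_j(\bar\mu)\,\bar U_j\ge0. \tag{2.6}$$

**Step 2: identifying the two main energies.** We show that $X_1/m\to r$ and $X_2/m'\to s$ in probability under $\mathbb E\langle\cdot\rangle$. For $(a,b)$ near $(-1,\tau)$, let
$$Z_m(a,b)=\frac1m\max_v\Big[aX_1+bX_2+\sum_{j\ge3}\mu_j^{(m)}X_j\Big].$$
We claim that, uniformly near $(-1,\tau)$,
$$\mathbb EZ_m(a,b)\to Z(a,b):=|a|\,f(b/|a|).$$

For the lower bound, evaluate at the maximizer of $aX_1+bX_2$. The other blocks are independent of it and contribute $O(\ell/m)$ in expectation.

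For the upper bound, delete the small blocks with negative weights. If $\tau<0$, none remain. If $\tau>0$, the remaining weights are at most $b$, because $\bar\mu_j<\tau$ for $j\ge3$. Raise them to $b$ and merge these blocks with the second, which now has $m''=m'+O(\ell)$ rows. Its energy is $m''/m'$ times the average energy of its subsets of $m'$ rows. By convexity of the maximum,
$$\mathbb EZ_m(a,b)\le|a|\,f_m\Big(\frac{m''}{m'}\cdot\frac b{|a|}\Big).$$
This proves the claim.

The squared gradient of $Z_m$ in the matrix entries is $O(m^{-2}\max_v\sum_jX_j)$, which has expectation $O(1/m)$. By the Poincaré inequality, $\operatorname{Var}Z_m=O(1/m)$.

By the choice of $\beta$, a Gibbs sample satisfies $H(v)\ge\max H-1$ with probability at least $1-1/m$. For such a sample, with $(a,b)=(\mu^{(m)}_1,\mu^{(m)}_2)$ and $\varepsilon$ of either sign,
$$Z_m(a+\varepsilon,b)\ge Z_m(a,b)+\varepsilon X_1(v)/m-1/m .$$
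Letting $m\to\infty$ and then $\varepsilon\to0$ gives $X_1/m\to\partial_aZ(-1,\tau)=r$. Perturbing $b$ gives $X_2/m\to\partial_bZ(-1,\tau)=\nu s$. Since $\pi_0=\pi_1X_1/m=\pi_2X_2/m'$ and the $\pi_j$ are bounded,
$$\bar U_0=r\,\bar U_1=s\,\bar U_2. \tag{2.7}$$

**Step 3: convexity.** Suppose that $\bar U_0=0$. Since $r>0$, (2.7) shows that $\bar U$ has no mass at $z_2=-1$. It also has no mass at $z_4$: either $z_4=0$, or $z_4=\tau>0$ and $s\ge1$. All other forces are negative, which contradicts (2.6). Hence $\bar U_0>0$, and so $s>0$.

Define $g(-1)=1/r$, $g(0)=1$ and $g(\tau)=1/s$. Discard the nonpositive terms with $j\ge3$ from (2.6), and divide by $\kappa_N\bar U_0$. The numbers $r$ and $s$ do not depend on $N$ or $z_1$. Letting $N\to\infty$ therefore gives
$$\sum_{i=2}^4\omega_i\,g(z_i)\ge0.$$
Multiply by $|z_1|$ and let $z_1\to-\infty$. The sum converges to the second divided difference of $g$, so
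$$\frac1{\tau+1}\Big(\frac{1/s-1}\tau-\Big(1-\frac1r\Big)\Big)\ge0 .$$
This is (2.5).

**Step 4: integration.** Let $R(\sigma)=\sup_\tau[\nu\sigma\tau-f(\tau)]$. This convex function has minimum $R(1)=\gamma_0$, and $r(\tau)=R(s(\tau))$. Fix a point of differentiability $\tau_1>-1$ with $\tau_1\neq0$. On the closed interval between $1$ and $s(\tau_1)$, the function $R$ is finite, convex and lower semicontinuous, hence absolutely continuous.

Let $\sigma$ be an interior point at which $R$ is differentiable, and put $\tau=R'(\sigma)/\nu$. Then $\nu\sigma\in\partial f(\tau)$, so $\tau$ lies between $0$ and $\tau_1$. Approach $\tau$ by points $\tau'$ of differentiability of $f$, from above if $\sigma>1$ and from below if $\sigma<1$. Then $\sigma$ lies between $1$ and $s(\tau')$, and $r(\tau')\ge R(\sigma)$. In the limit, (2.5) gives
$$|1-1/\sigma|\le|\tau|\,(1/R(\sigma)-1).$$
Since
$$\frac d{d\sigma}\big[h(R(\sigma))+\nu h(\sigma)\big]=\nu\big[(1-1/\sigma)-\tau(1/R(\sigma)-1)\big],$$
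the function $h(R(\sigma))+\nu h(\sigma)$ does not increase as $\sigma$ moves away from 1. Hence, at $\tau_1$,
$$h(r)+\nu h(s)\le h(\gamma_0). \tag{2.8}$$

For $\tau_1>0$, (2.8) gives
$$f(\tau_1)=\nu\tau_1s-r\le\nu\tau_1\lambda_+(h(\gamma_0)/\nu).$$
Also, $f_m(\tau_1)\ge(\tau_1/m)\,\mathbb E\max X_2-K$. Let $m\to\infty$, divide by $\nu\tau_1$, and let $\tau_1\to\infty$. This proves the first bound.

For $-1<\tau_1<0$, (2.8) and the convexity of $h$ give $h\big(\frac{r+\nu s}{1+\nu}\big)\le\frac{h(\gamma_0)}{1+\nu}$. Thus
$$-f(\tau_1)=r+\nu|\tau_1|s\ge|\tau_1|(1+\nu)\,\lambda_-\Big(\frac{h(\gamma_0)}{1+\nu}\Big).$$
Let $\tau_1\downarrow-1$. Since $-f(-1)=\lim m^{-1}\mathbb E\min(X_1+X_2)$, the second bound follows. ∎

*Proof of Theorem 2.2.* Write $M=\lceil\alpha m\rceil$ and $\lambda_\pm=\lambda_\pm(h(\gamma)/\alpha)$. The infimum and supremum of $\|A_Mv\|$ over $T$ are $M^{-1/2}$-Lipschitz in the underlying standard Gaussian entries. Denote their means by $\sigma_-(T)$ and $\sigma_+(T)$. Their variances are at most $1/M$. By concentration, it suffices to prove
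$$\limsup\sigma_+(T_m)\le\sqrt{\lambda_+},\qquad\liminf\sigma_-(T_m)\ge\sqrt{\lambda_-}$$
for every sequence of sets satisfying the hypothesis, with $m\to\infty$.

The hypothesis passes to subsets, so by approximation we may take each $T_m$ finite. By concentration, every limit point $\gamma_0$ of $\mathbb E\min_{T_m}\|A_mv\|^2$ lies in $[\gamma,1]$. In particular, $h(\gamma_0)\le h(\gamma)$.

Suppose that $\sigma_+(T_m)>\sqrt{\lambda_+}+\zeta$ along a subsequence, for some $\zeta>0$. A singleton has $\sigma_+\le1$. Adding a point $v$ to a set containing $v'$ raises $\sigma_+$ by at most
$$\mathbb E\big|\|A_Mv\|-\|A_Mv'\|\big|\le2/\sqrt M.$$
We can therefore pass to subsets with $\sigma_+\to\sqrt{\lambda_+}+\zeta$. For these subsets,
$$\mathbb E\max\|A_mv\|^2\le(M/m)\,\mathbb E\max\|A_Mv\|^2=O(1).$$
Proposition 2.6 with $m'=M$ now gives a contradiction. This proves the upper bound.

The upper bound shows that the original sets also satisfy the boundedness assumption of the proposition. For $\alpha>1$, the lower bound follows by taking $m'=M-m$. For $\alpha=1$, it is the inequality $\gamma_0\ge\gamma$. ∎

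## 3. Models and Lower Bounds

We now construct a generator that attains the bounds above. Its range consists of a ray with many quarter circles attached at widely separated scales.

**Theorem 3.1.** *Fix $\gamma\in(0,1)$, $\alpha\ge1$ and $\bar\eta\in(1/2,1/\ln3]$ such that $\alpha h(1/(2\bar\eta))<h(\gamma)$. Let $m\to\infty$ with $n/m\to\infty$. There are deterministic $C^\infty$ generators $G:\mathbb R\to\mathbb R^n$, with closed ranges $\mathcal S$, for which the following hold with probability tending to one.*

1. *The matrix $A_m$ satisfies the S-REC$(\mathcal S,\gamma,0)$.*
2. *Let $A=A_{\lceil\alpha m\rceil}$. For every $\eta\in(0,\bar\eta]$, there is a nonzero $x^*\in\mathcal S$ such that Algorithm 1 with $y=Ax^*$ has $\|x_t-x^*\|\ge\|x^*\|/2$ for all $t$.*
3. *If $\bar\eta=1/\ln3$, the second assertion holds for every $\eta>0$.*

*Proof.* Choose $\gamma'\in(\gamma,1)$ and $\lambda_1<1/(2\bar\eta)$ with $\alpha h(\lambda_1)<h(\gamma')$. If $\bar\eta=1/\ln3$, then by (2.1) we can also choose $\lambda_2>3/(2\bar\eta)$ with $\alpha h(\lambda_2)<h(\gamma')$. Conditions involving $\lambda_2$ below apply only in that case. Put $M=\lceil\alpha m\rceil$ and $N=\lfloor e^{mh(\gamma')/2}\rfloor$.

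**The model.** Take a unit vector $v_0$, unit vectors $v_1,\dots,v_N$ orthogonal to $v_0$, and a large constant $L$. Let
$$\mathcal S=\{sv_0:s\ge0\}\ \cup\ \bigcup_{j=1}^N\big\{x\in\operatorname{cone}(v_0,v_j):\|x\|\in\{L^j,2L^j\}\big\}.$$
To parameterize this set, rest at the origin for negative times, then travel along the ray, going out and back along each arc. Making all derivatives vanish at junctions and turning points gives a $C^\infty$ map.

**The S-REC.** For a fixed unit vector $v$, the Chernoff bound gives $\mathbb P(\|A_mv\|^2\le\lambda)\le e^{-mh(\lambda)/2}$ for $\lambda<1$. The same bound holds for the upper tail when $\lambda>1$. By a union bound, there is a constant $K\ge1$ such that, with probability tending to one, both $A_m$ and $A$ have squared operator norm at most $K$ on each plane $\operatorname{span}(v_0,v_j)$.

Fix $\gamma''\in(\gamma,\gamma')$. A second union bound, over a sufficiently fine net of constant size in each of the $N$ unit circles, gives $\|A_mx\|^2\ge\gamma''\|x\|^2$ on all these planes.

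It remains to treat points $x,x'$ on arcs with indices $j>i$. Then $\|x'\|\le2\|x\|/L$, so for large $L$,
$$\|A_m(x-x')\|\ge\big(\sqrt{\gamma''}-2\sqrt K/L\big)\|x\|\ge\sqrt\gamma\,\|x-x'\|.$$
This proves the first assertion for any choice of the $v_j$.

**Distorted directions.** Fix $\varepsilon>0$ with
$$14K\varepsilon<\min\{1/2-\bar\eta\lambda_1,\ \bar\eta\lambda_2-3/2\},$$
and require $L\ge50K/\varepsilon$. We choose the $v_j$ so that, with probability tending to one, $\|Av_0\|^2\ge0.9$ and each $\lambda_i$ has an index $j=j_i$ with
$$\big|\|Av_j\|^2-\lambda_i\big|\le\varepsilon/6,\qquad|(Av_0)^TAv_j|\le\varepsilon/6. \tag{3.1}$$

First draw $v_j=g_j/\|g_j\|$, where the $g_j$ are independent standard Gaussians in $v_0^\perp$. Let $A'$ be the restriction of $A$ to $v_0^\perp$, and let $\Sigma=\frac M{n-1}A'A'^T$. Then
$$Av_j=\frac{\sqrt{n-1}}{\|g_j\|}\,\Sigma^{1/2}\xi_j,$$
where the $\xi_j\sim N(0,I_M/M)$ are independent of each other and of $A$. Since $M$ and $\ln N$ are $o(n)$, we have $\|\Sigma-I\|\to0$ in probability, and the scalar factors tend to 1 uniformly in $j$.

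The chi-square density shows that $|\|\xi_j\|^2-\lambda_i|<\varepsilon/12$ has probability at least $e^{-Mh(\lambda_i)/2-o(m)}$. Since $\alpha h(\lambda_i)<h(\gamma')$, such a $j$ exists with probability tending to one. The direction of the first such $\xi_j$ is uniform and independent of $Av_0$, which gives (3.1). By Fubini's theorem, some deterministic choice of the $v_j$ does at least as well.

**The projection.** Suppose first that $\eta\le3$. Take $j=j_i$ and $x^*=L^jv_j$, and rescale so that $L^j=1$. From a point $x\in\mathcal S$, PGD forms $w=x-\eta A^TA(x-v_j)$ and maximizes the *gain* $2w^Tx'-\|x'\|^2$ over $x'\in\mathcal S$. The origin has gain zero.

If $\|x\|\le2$, the component of $w$ in each of our planes has norm at most $2+9K\le11K$. Arcs with index above $j$ therefore have negative gain. Arcs with index below $j$ have gain less than 1, and norm at most $2/L\le\varepsilon$.

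Write $w^0=w^Tv_0$, $w^j=w^Tv_j$ and $p=(w^0)_+v_0+(w^j)_+v_j$. The best point on the ray is $(w^0)_+v_0$, with gain $(w^0)_+^2$. The arc with index $j$ and radius $\rho\in\{1,2\}$ has gain at most $2\rho\|p\|-\rho^2$. When $p\ne0$, this is attained only at $\rho p/\|p\|$. Define
$$\mathcal Z=\{x\in\mathcal S:\|x\|\le\varepsilon\},\qquad\mathcal Z'=\{x\in\operatorname{cone}(v_0,v_j):\|x\|=2,\ x^Tv_0\le2\varepsilon\}.$$
Provided that $w^0\le\varepsilon$, comparing gains shows that
$$\text{the next iterate lies in }\mathcal Z\text{ if }\|p\|<\tfrac12,\text{ and in }\mathcal Z'\text{ if }\|p\|>\tfrac32. \tag{3.2}$$

Every $x\in\mathcal Z$ gives $w^0\le\varepsilon$. Indeed, on the ray we have $w^0\le(1-0.9\eta)_+\varepsilon+\eta\varepsilon/6$, and on a small arc we have $w^0\le2(1+3K)/L+\varepsilon/2$. In both cases, $|w^j-\eta\lambda_i|\le5K\varepsilon$.

**Small steps stall.** Let $\eta\le\bar\eta$ and $j=j_1$. For $x\in\mathcal Z$, we get $\|p\|\le\eta\lambda_1+6K\varepsilon<1/2$. Since $x_0=0$, (3.2) keeps all iterates in $\mathcal Z$, at distance at least $1-\varepsilon$ from $x^*$. This proves the second assertion.

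**Moderate steps oscillate.** Let $\bar\eta=1/\ln3<\eta\le3$ and $j=j_2$. For $x\in\mathcal Z$, we get $\|p\|\ge\eta\lambda_2-5K\varepsilon>3/2$, so the next iterate is in $\mathcal Z'$.

A point of $\mathcal Z'$ has the form $av_0+bv_j$, with $0\le a\le2\varepsilon$ and $2-2\varepsilon\le b\le2$. Since $\eta>0.9$, (3.1) gives
$$w^0\le0.19\cdot2\varepsilon+\varepsilon/2\le\varepsilon,\qquad w^j\le2-\eta\lambda_2+13K\varepsilon .$$
Hence $\|p\|<1/2$. The iterates alternate between $\mathcal Z$ and $\mathcal Z'$, and again stay at distance at least $1-\varepsilon$ from $x^*$.

**Large steps overshoot.** Let $\eta>3$, and return to the original scale. Take $x^*=Rv_0$ with $R$ large, and put $\kappa=\eta\|Av_0\|^2\ge2.7$. Implied constants below do not depend on $R$.

From any point of norm at most $2L^N$, the ray has gain of order $R^2$, while the arcs have gain $O(R)$. The next iterate is therefore $(\kappa R+O(1))v_0$. From there, $w^0=\kappa(2-\kappa)R+O(1)<0$, so the following iterate again has norm at most $2L^N$. For large $R$, every iterate is at distance at least $R/2$ from $x^*$. This completes the third assertion. ∎

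Taking $\bar\eta=\eta$ shows that (1.2) is sharp. Taking $\bar\eta$ close to $1/2$ shows that no constant oversampling factor suffices when $\eta\le1/2$. For unrestricted step sizes, Theorems 3.1 and 2.3 give the constants $1/h(\frac12\ln3)>6.73$ and $1/h(\ln2)<16.77$ stated in the introduction.

The same construction shows that Theorem 2.2 is sharp. The argument for (3.1) applies to any $\lambda$ with $\alpha h(\lambda)<h(\gamma')$, and $\gamma'$ can be arbitrarily close to $\gamma$. The set $\{v_1,\dots,v_N\}$ therefore comes arbitrarily close to both endpoints $\lambda_\pm(h(\gamma)/\alpha)$, and each $v_j$ is the direction of a difference of two points of $\mathcal S$. For $\alpha=1$, (2.1) shows that $\lambda_+(h(\gamma))<2\gamma$ exactly when $\gamma>\ln2$. Thus $\ln2$ is the threshold at which the S-REC with $\delta=0$ implies the condition number assumption of [4, 5, 6].
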